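# Working-Set Methods with Pruning: Exponential Lower Bounds and a Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Working-set methods for the Lasso, and chunking methods for support vector machines, repeatedly solve a restricted problem, add variables that violate the optimality conditions, and prune variables that are zero. They terminate finitely. We show that the number of rounds is not polynomially bounded, even if all violators are added in every round and the solution has two nonzero entries. More generally, if unused variables are kept for $m$ rounds, the worst case over $p$ features lies between $(m+1)2^{\Omega(p/m)}$ and $(m+1)2^{O(p\log(m+1)/m)}$ rounds. For an $s$-sparse solution there is a sharp threshold: memory $s$ gives at most $s$ rounds, while memory $s-1$ can require $2^{\Omega(p/s)}$. The construction also gives exponential lower bounds for chunking, for the Lawson–Hanson method, and for Wolfe's method with its standard insertion rule.

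## 1 Introduction

We study how many subproblems a working-set method must solve to find the minimizer of the Lasso objective

$$
F(\beta)=\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1,\qquad \beta\in\mathbb R^p. \tag{1.1}
$$

When the minimizer is sparse, it is natural to optimize over a subset of the features and to revise this subset using the optimality conditions. This is the basis of the chunking method for support vector machines [2, 22] and of many Lasso solvers [9, 14, 15, 17, 19]. In idealized form, one round of such a method has three parts.

- The problem is solved over the current working set.
- Variables that violate the optimality conditions, or come closest to doing so, are added.
- Variables that are zero are removed, immediately or after a delay.

The last part is called *pruning*. It keeps the subproblems small. Without it the working set only grows, and there are trivially at most $p$ rounds. With it, a variable may enter and leave many times, and the usual termination argument shows only that no support is repeated. To our knowledge, it was not known whether the number of rounds is polynomial, even for the most generous rule, which adds every violator.

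We obtain three results.

1. **Lower bound (Theorem 8).** For $m\ge1$ and $p\ge12(m+1)$ there is a Lasso problem with unit-norm columns and an $(m+1)$-sparse solution on which every method with memory $m$ needs at least $(m+1)2^{\lfloor p/(6(m+1))\rfloor}$ rounds. The method may add one violator, all violators, or up to half of all features in each round, provided it includes the worst violator.
2. **Upper bound (Theorem 2).** If all violators are added and kept for $m$ rounds, there are fewer than $(m+1)(e(m+1))^{p/(m+1)}$ rounds. If the solution has $s\le m$ nonzero entries, there are at most $s$ rounds. Thus the sparsity in the lower bound is the smallest possible, and its exponent is optimal up to a factor $O(\log(m+1))$.
3. **Other methods (Corollaries 11 and 12).** The lower bound holds for chunking. The Lawson–Hanson method [12] and Wolfe's minimum-norm-point method [23] also need exponentially many major iterations when they insert the worst violator.

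We now relate these results to earlier work. The survey [1] restricts its discussion to growing working sets, and the conjecture of polynomial convergence made in [18] for a related scheme also excludes pruning. Analyses such as [3, 9] give bounds that depend on the target accuracy and on the numerical data. The fact that each set of violators meets the optimal support is due to Clarkson [4]. Our bound of $s$ rounds is a direct application of it.

Exponential examples are known for methods that follow a regularization path [8, 13] and for the differential inclusion method of [11]. De Loera, Haddock and Rademacher [5] proved that Wolfe's method is exponential when it inserts the violator of smallest norm. They left open the standard "linopt" rule, which inserts the worst violator. These results do not address a method that optimizes over all violators at once.

The closest results on simultaneous improvement concern other problems: abstract cube orientations [20], parity games [7], and Markov decision processes [6]. From [6, 7, 20] we take the general idea of postponing a valuable move by repeatedly distracting the algorithm. Our contribution is a way to do this in a convex quadratic program. We start from a variant of the Klee–Minty counter [10] and replace each variable by a chain of $m+1$ strongly coupled copies. A variable is useful only when all its copies are available. The coupling makes them appear as violators one at a time, so that the first is pruned when the last is added.

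Section 2 defines the methods. Section 3 proves the upper bounds and sets up the lower bound, which is proved in Section 4. Section 5 treats chunking and the two active-set methods.

## 2 Algorithmic framework

We assume that $X$ has full column rank. For $W\subseteq[p]$, let $\beta(W)$ be the unique minimizer of $F$ among vectors supported in $W$. A vector $\beta$ with support $S\subseteq W$ equals $\beta(W)$ exactly when

$$
X_j^\top(y-X\beta)=\lambda\,\mathrm{sign}(\beta_j)\quad(j\in S),\qquad |X_j^\top(y-X\beta)|\le\lambda\quad(j\in W\setminus S). \tag{2.1}
$$

We call $|X_j^\top(y-X\beta)|$ the *correlation* of feature $j$. A *violator* is a feature whose correlation exceeds $\lambda$.

**Algorithm 1 (working-set method).** Set $\beta^0=0$. For $t=0,1,\dots$:

1. Let $S_t$ be the support of $\beta^t$ and $V_t$ its set of violators. Stop if $V_t=\emptyset$.
2. Let $j_t$ be a violator of largest correlation. Choose $W_{t+1}\supseteq S_t\cup\{j_t\}$.
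3. Set $\beta^{t+1}=\beta(W_{t+1})$.

The number of *rounds* is the number $T$ of subproblems solved.

Let the candidate set $C_t$ consist of $V_t$ and the $\lfloor p/2\rfloor$ features outside $S_t$ with the largest correlations (all of them, if there are fewer). Ties are broken arbitrarily. The method *has memory $m$* if

$$
W_{t+1}\subseteq\bigcup_{t-m<u\le t}(S_u\cup C_u), \tag{2.2}
$$

where sets with negative index are empty. So a feature is pruned once it has been neither nonzero nor a candidate for $m$ rounds. Within these limits, $W_{t+1}$ may be chosen adaptively or at random.

The method is *$m$-exhaustive* if

$$
W_{t+1}\supseteq\bigcup_{t-m<u\le t}V_u. \tag{2.3}
$$

For example, the rule $W_{t+1}=S_t\cup V_t$ satisfies both conditions with $m=1$.

## 3 Basic results and preliminary analysis

The first lemma is Clarkson's observation [4], in our notation.

**Lemma 1.** *If $t<u\le T$, then $V_t\cap S_u\ne\emptyset$. In particular, $V_t\ne V_u$.*

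*Proof.* By (2.1), $\beta^t=\beta([p]\setminus V_t)$. Each round strictly decreases $F$, because the new working set contains the current support and a violator. Hence $\beta^u$ cannot be supported in $[p]\setminus V_t$. The second claim follows from $V_u\cap S_u=\emptyset$. ∎

**Theorem 2.** *Every $m$-exhaustive method satisfies*

$$
T<(m+1)\,\bigl(e(m+1)\bigr)^{p/(m+1)}.
$$

*If the minimizer of $F$ has $s\le m$ nonzero entries, then $T\le s$.*

*Proof.* If $t<u\le t+m$, then $V_t\subseteq W_u$ by (2.3), while $V_u\cap W_u=\emptyset$ by (2.1). Thus any $m+1$ consecutive violator sets are pairwise disjoint.

Suppose $s\le m$ and $T>s$. Then the $s+1$ disjoint sets $V_0,\dots,V_s$ all meet $S_T$, which has $s$ elements. This is impossible.

For the general bound put $\alpha=1/(m+1)$. Each block of $m+1$ consecutive sets among $V_0,\dots,V_{T-1}$ contains a set of size at most $\alpha p$. Sets taken from disjoint blocks are nonempty and distinct. Counting the empty set as well,

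$$
\alpha T<\lfloor\alpha T\rfloor+1\le\sum_{i\le\alpha p}\binom pi\le\alpha^{-\alpha p}(1+\alpha)^p\le(e/\alpha)^{\alpha p}.\qquad∎
$$

**Remark 3.** One need not know $s$ in advance. If $W_{t+1}$ contains $V_u$ whenever $t/2\le u\le t$, then $V_{s-1},\dots,V_{2s-1}$ are disjoint. The same argument gives $T\le2s-1$ for $s\ge1$.

### 3.1 Paths in nonnegative quadratic programs

We build the lower bound for the problem

$$
\min_{\beta\ge0}\ f(\beta)=\tfrac12\beta^\top Q\beta-c^\top\beta,\qquad Q\succeq0,
$$

and convert it to a Lasso problem at the end. Write $v(\beta)=c-Q\beta$. Here the violators are the indices $h$ with $v_h>0$.

Call a set $S$ *positive* if $Q_{SS}$ is nonsingular and all entries of $Q_{SS}^{-1}c_S$ are positive. Extending this vector by zeros gives a point $\beta^S$ at which $v$ vanishes on $S$. The empty set is positive.

**Definition 4.** A *path of length $T$* consists of positive sets $\emptyset=S_0,\dots,S_T$ and indices $j_0,\dots,j_{T-1}$. With

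$$
\beta^t=\beta^{S_t},\qquad v^t=v(\beta^t),\qquad P_t=S_t\cup\{j_t\},
$$

we require:

- **(P1)** $v^t_h\ne0$ whenever $h\notin S_t$, and $v^T\le0$.
- **(P2)** For $t<T$, we have $v^t_{j_t}>0$, $S_{t+1}\subseteq P_t$, and $v^{t+1}\le0$ on $P_t$.
- **(P3)** For $t<T$, we have $f(\beta^t)>\frac12f(\beta^T)$.

The path is *greedy* if $v^t_{j_t}>2v^t_h$ for all $t<T$ and $h\ne j_t$. It is *$m$-spaced* if

$$
v^t_h\ge0\quad\Longrightarrow\quad v^u_h\le0\ \text{ for all }t<u\le\min(t+m,T). \tag{3.1}
$$

We use two elementary facts.

*Stability.* All these properties survive sufficiently small perturbations of $(Q,c)$. The entries of $v^t$ on $S_t$ remain zero, and by (P1) every other requirement reduces to finitely many strict inequalities.

*Scaling.* Let $E$ be a positive diagonal matrix. Replacing $(Q,c)$ by $(EQE,Ec)$ replaces $\beta^t$ by $E^{-1}\beta^t$ and $v^t$ by $Ev^t$. It preserves the objective values and every property above, except possibly greediness.

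## 4 Analysis of the worst case

### 4.1 The case of one violator per round

We first construct a long path. Each move of the Klee–Minty counter is split in two, which provides property (b) below. Property (c) is needed only in Section 5.

**Lemma 5.** *For every $L\ge1$ there is a program in $N=3L+3$ variables with a path of length $T=2^{L+1}+L+1$ and $|S_T|=1$. Each index $h$ can be assigned a class $\pi(h)\in\{0,\dots,L+2\}$ so that the following hold for $t<T$.*

*(a) If $h\ne j_t$ and $v^t_h>0$, then $\pi(h)>\pi(j_t)$.*

*(b) If $t\ge1$ and $h\in P_{t-1}\setminus S_t$, then $\pi(h)=\pi(j_t)$.*

*(c) If $t<T-1$ and $S_{t+1}\ne P_t$, then $|P_t\setminus S_{t+1}|=1$. Moreover, if $\Pi\subseteq P_t$ contains neither $S_t$ nor $S_{t+1}$, the infimum of $f$ over nonnegative vectors supported in $\Pi$ exceeds $f(\beta^t)$.*

*Proof.* **The program.** Put $\varepsilon=4^{-L-1}$. We use variables $(x_1,\dots,x_L,z,z')$ and the constant $x_{L+1}=-1$. For levels $\ell=1,\dots,L$, define affine functions

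$$
\begin{aligned}
g_{(\ell,1)}&=x_{\ell+1}-x_\ell,\\
g_{(\ell,-1)}&=-x_{\ell+1}-x_\ell+Hz,\\
g_{(\ell,0)}&=-1-x_\ell+\varepsilon\Bigl(1-\sum_{i<\ell}(1-x_i)\Bigr)+Hz.
\end{aligned}
$$

We call $(\ell,\pm1)$ the *signed* indices and $(\ell,0)$ the *neutral* index of level $\ell$. Define also

$$
g_{\rm in}=-z,\qquad g_{\rm out}=1-\sum_{i\le L}(1-x_i)-z'+Hz.
$$

One more function, $g_*$, is defined below. The constants $H$, $M$ and $R$ will be taken large, in that order.

Use the invertible affine change of coordinates

$$
\xi=(g_{\rm in},g_{(1,1)},\dots,g_{(L,1)},z').
$$

Let $\omega=(1,\omega_1,\dots,\omega_L,0)$, where $\omega_\ell=4+\dots+4^\ell$. Then

$$
\omega^\top\xi=\text{const}-z-\sum_\ell4^\ell x_\ell. \tag{4.1}
$$

Let column $G_h$ of $G$ be the gradient of $g_h$ with respect to $\xi$. Set $Q=G^\top G$ and $c=g(M\omega)$, so that $v(\beta)=g(M\omega-G\beta)$.

We will use the following criterion. Suppose the columns of $G_S$ are independent, $g_S(\xi)=0$, and $M\omega-\xi$ is a strictly positive combination of those columns. Then $S$ is positive, and

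$$
v(\beta^S)=g(\xi),\qquad f(\beta^S)=-\tfrac12\|M\omega-\xi\|^2. \tag{4.2}
$$

We call $\xi$ the *point* of $S$.

**Bases.** A *basis* consists of the index "in" and one index $(\ell,\sigma_\ell)$ of each level, at most one of them neutral. We claim that every basis $S$ is positive for large $M$.

By (4.1), the system $G_S\mu=\omega$ is equivalent to

$$
\mu_\ell=4^\ell+\sigma_{\ell-1}\mu_{\ell-1}+\varepsilon\sum_{i>\ell:\ \sigma_i=0}\mu_i,\qquad
\mu_{\rm in}=1+H\sum_{\ell:\ \sigma_\ell\ne1}\mu_\ell,
$$

where the term in $\mu_{\ell-1}$ is absent for $\ell=1$. For $\nu_\ell=4^{-\ell}\mu_\ell$, the first equations read $\nu=\mathbf 1+B\nu$ with $\|B\|_{\infty\to\infty}\le\frac14+\frac1{16}$. They have a unique solution, and it satisfies $\|\nu-\mathbf 1\|_\infty\le5/11$. Hence $\mu>0$, and the columns of $G_S$ form a basis of the vectors with last coordinate zero.

The solution $\xi$ of $g_S=0$, $z'=0$ does not depend on $M$. The coefficients of $M\omega-\xi$ in these columns are therefore $M\mu+O(1)$, which proves the claim.

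**Initial steps.** Add the indices $(1,1),\dots,(L,1)$ and then "in", removing nothing. Their columns are coordinate vectors. Each set along the way is positive, and its point is $M\omega$ with the corresponding coordinates set to zero.

Until "in" has been added, $z=-M$, $z'=0$, and $|x_\ell|\le1+M\sum_i\omega_i$. For $H$ large, independently of $M\ge1$, every function containing $Hz$ is thus negative. The violators are the indices of this list that have not yet been added.

**Counting steps.** For $x\in\{\pm1\}^L$ let

$$
A(x)=\{{\rm in}\}\cup\{(\ell,x_\ell x_{\ell+1}):1\le\ell\le L\}.
$$

In the original coordinates, the point of this basis is $(x,0,0)$. The initial steps end at $A(-\mathbf 1)$.

Suppose $x\ne\mathbf 1$. Let $\ell$ be the first index with $x_\ell=-1$, and let $\sigma=x_\ell x_{\ell+1}$. Take two steps.

1. Add $(\ell,0)$ and remove $(\ell,\sigma)$. Call the resulting basis $A'(x)$.
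2. Add $(\ell,-\sigma)$ and remove $(\ell,0)$.

The result is $A(x^+)$, where $x^+$ is $x$ with its first $\ell$ signs reversed. This is binary incrementation, so $A(\mathbf 1)$ is reached after $2(2^L-1)$ steps.

At the point of $A'(x)$, the coordinates below level $\ell$ equal $1-\eta$, coordinate $\ell$ equals $-1+\eta$, and the others are unchanged. Here

$$
\eta=\frac{\varepsilon}{1+(\ell-1)\varepsilon}\in(0,\varepsilon].
$$

Substitution gives the following values of $g_h$.

| Index $h$ | At $A(x)$ | At $A'(x)$ |
|---|---|---|
| $(\ell,0)$ | $\varepsilon$ | $0$ |
| $(\ell,\sigma)$ | $0$ | $-\eta$ |
| $(\ell,-\sigma)$ | $2$ | $2-\eta$ |
| unused signed index of level $i<\ell$ | $-2$ | $-2(1-\eta)$ |
| unused signed index of level $i>\ell$ | $-2x_i$ | $-2x_i$ |
| $(i,0)$ with $i<\ell$ | $\le-1$ | $\le-1$ |
| $(i,0)$ with $i>\ell$ | $\le-\varepsilon$ | $\le-\varepsilon(1-\eta)$ |
| out | $\le-1$ | $\le-(1-\eta)$ |

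**Final steps.** At $A(\mathbf 1)$, the unused signed indices have value $-2$, the neutral ones have value $-2+\varepsilon$, and $g_{\rm out}=1$. Add "out" and remove nothing. The new point differs only in having $z'=1$. The coefficient of "out" is $1$ and the others are $M\mu+O(1)$, so the new set is positive.

Now let $\xi^*$ be given by $x_\ell=R(L+1-\ell)$, $z=1$ and $z'=2L^2R$. Since $\varepsilon L^2\le1/16$, all functions defined so far are negative at $\xi^*$ for large $R$. Define

$$
g_*(\xi)=(M\omega-\xi^*)^\top(\xi-\xi^*).
$$

The set $\{*\}$ is positive, with coefficient $1$ and point $\xi^*$. The last step adds $*$ and removes everything else.

As $R\to\infty$, the value of $g_*$ tends to $+\infty$ at every earlier point, and $f(\beta^{\{*\}})\to-\infty$. This gives (P3). Properties (P1) and (P2) follow from the values computed above. The length is $(L+1)+2(2^L-1)+2$.

**Classes.** Give class $0$ to the neutral indices and to "out", class $\ell$ to $(\ell,\pm1)$, class $L+1$ to "in", and class $L+2$ to $*$. Property (a) follows from the description of the initial and final steps and from the table.

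For (b), note that before the last step indices are removed only while counting. A removed signed index is followed by the addition of the other signed index of its level. A removed neutral index is followed by the addition of another neutral index or of "out".

**Property (c).** Only counting steps are concerned. The matrix $G_{P_t}$ has $L+2$ columns and rank $L+1$. So the solutions of $G_{P_t}\mu=\omega$ form the line through the solutions supported on $S_t$ and on $S_{t+1}$. The nonnegative solutions form the segment between these two, and each has a support containing $S_t$ or $S_{t+1}$.

Hence $\omega$ is not in the cone generated by $G_\Pi$. There is therefore a unit vector $d$ with $G_\Pi^\top d\le0$ and $\omega^\top d>0$. Let $\xi^{t+1}$ be the point of $S_{t+1}$ and put $\xi=\xi^{t+1}+M(\omega^\top d)d$. Then $g_\Pi(\xi)\le0$. For $\beta\ge0$ supported in $\Pi$,

$$
\begin{aligned}
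f(\beta)&=\tfrac12\|G\beta\|^2-(G\beta)^\top(M\omega-\xi)-\beta^\top g(\xi)\\
&\ge-\tfrac12\|M\omega-\xi\|^2
=-\tfrac12M^2\bigl(\|\omega\|^2-(\omega^\top d)^2\bigr)+O(M).
\end{aligned}
$$

By (4.2), $f(\beta^t)=-\frac12M^2\|\omega\|^2+O(M)$. This proves (c) for large $M$. ∎

Next we choose the matrix that will couple the copies. For a positive definite matrix $K$, a step $t<T$, and $h\notin P_t$, define

$$
\kappa^t_h=\bigl(K_{hP_t}K_{P_tP_t}^{-1}\bigr)_{j_t}.
$$

**Lemma 6.** *After a scaling of the program in Lemma 5, there is a positive definite $K$ with unit diagonal such that:*

- **(K1)** *$K_{h\Pi}K_{\Pi\Pi}^{-1}\mathbf 1<1$ for every set $\Pi$ and every $h\notin\Pi$.*
- **(K2)** *$0<|\kappa^t_h|<\frac12$ and $v^t_h<\kappa^t_hv^t_{j_t}$ for $t<T$ and $h\notin P_t$.*
- **(K3)** *If $1\le t<T$ and $h\in P_{t-1}\setminus S_t$, then $h\notin P_t$ and $\kappa^t_h<0$.*

*In particular, the scaled path is greedy.*

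*Proof.* For $h\ne j$, let $K_{hj}=-\theta$ if $\pi(h)=\pi(j)$, and $K_{hj}=\theta$ otherwise. As $\theta\downarrow0$,

$$
K_{h\Pi}K_{\Pi\Pi}^{-1}=K_{h\Pi}+O(\theta^2).
$$

So for small $\theta$, the matrix $K$ is positive definite, (K1) holds, and $\kappa^t_h$ is nonzero, small, and of the same sign as $K_{hj_t}$. An index $h\in P_{t-1}\setminus S_t$ has $v^t_h<0$ by (P1) and (P2), and hence differs from $j_t$. Lemma 5(b) now gives (K3).

Scale by $E_{hh}=\rho^{\pi(h)}$. It remains to ensure $v^t_h/v^t_{j_t}<\kappa^t_h$ for $h\notin P_t$.

If $\pi(h)=\pi(j_t)$, this ratio is negative by Lemma 5(a) and (P1), and it does not depend on $\rho$. The inequality then holds for small $\theta$. Fix such a $\theta$.

If $\pi(h)\ne\pi(j_t)$, then $\kappa^t_h>0$. By Lemma 5(a), the ratio is either negative or tends to zero with $\rho$. Take $\rho$ small. ∎

### 4.2 The case of many violators and positive memory

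On the program of Lemma 6, a method that adds all violators stops after one round, because $*$ is a violator from the start. The next lemma makes every violator other than the worst one useless.

**Lemma 7.** *Suppose a program in $N$ variables has a path of length $T$ and a matrix $K$ as in Lemma 6. For every $m\ge1$ there is a program $(\hat Q,\hat c)$ in $(m+1)N$ variables with a greedy, $m$-spaced path of length $(m+1)T$. Its last set has size $(m+1)|S_T|$, and the diagonal entries of $\hat Q$ are positive and within a factor $2$ of each other.*

*Proof.* For $b_0,\dots,b_m\in\mathbb R^N$ and small $\delta>0$, define

$$
\hat f(b_0,\dots,b_m)=f(b_0)+\frac1{2\delta}\sum_{k=1}^m(b_{k-1}-b_k)^\top K(b_{k-1}-b_k)+\delta\sum_{k=1}^m\mathbf 1^\top b_k.
$$

This is a convex quadratic. For small $\delta$, its Hessian has diagonal entries in $[1/\delta,2/\delta]$. We write $(h,k)$ for entry $h$ of $b_k$ and call $k$ its *layer*.

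Put $D_k=(b_{k-1}-b_k)/\delta$ and $D_{m+1}=0$. The negative gradient has blocks

$$
\hat v_0=v\Bigl(b_m+\delta\sum_{k=1}^mD_k\Bigr)-KD_1,\qquad
\hat v_k=K(D_k-D_{k+1})-\delta\mathbf 1\quad(1\le k\le m). \tag{4.3}
$$

For $t<T$ and $0\le r\le m$, the new path at time $(m+1)t+r$ has the set

$$
\hat S_{t,r}=\bigl(S_t\times\{0,\dots,m\}\bigr)\cup\bigl(\{j_t\}\times\{0,\dots,r-1\}\bigr)
$$

and the entering index $(j_t,r)$. We call these $m+1$ times *stage $t$*. The path ends at $\hat S_{T,0}=S_T\times\{0,\dots,m\}$. Each set is contained in the preceding set together with its entering index.

**The sets are positive.** Fix $(t,r)$ and abbreviate $S=S_t$, $P=P_t$, $j=j_t$ and $a=v^t_j>0$. For $r=0$ only $S$ is used, so the argument also covers the last set.

A vector is supported in $\hat S_{t,r}$ exactly when $D_1,\dots,D_r$ are supported in $P$ and $b_m,D_{r+1},\dots,D_m$ are supported in $S$. In these unknowns, the condition that $\hat v$ vanish on $\hat S_{t,r}$ is a square linear system. By (4.3), its coefficients are continuous at $\delta=0$.

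We solve it at $\delta=0$.

- The equations on $S$ in layers $m,\dots,1$ give $(KD_k)_S=0$ for all $k$.
- The equations on $S$ in layer $0$ then give $b_m=\beta^t$.
- The equations for the copies of $j$ give $(KD_k)_j=a$ for $1\le k\le r$.

Thus, with $\mathbf e_j$ the coordinate vector, the unique solution is

$$
b_m=\beta^t,\qquad (D_k)_P=aK_{PP}^{-1}\mathbf e_j\quad(k\le r),\qquad D_k=0\quad(k>r). \tag{4.4}
$$

For small $\delta>0$ the system is therefore nonsingular, and its solution tends to (4.4) as $\delta\to0$.

The entries on $S$ of every $b_k$ tend to those of $\beta^t$, so they are positive. For $k<r$,

$$
(b_k)_j=\delta\sum_{k<i\le r}(D_i)_j>0,
$$

because each $(D_i)_j$ tends to $a(K_{PP}^{-1})_{jj}>0$. Hence $\hat S_{t,r}$ is positive. Its objective value tends to $f(\beta^t)$, which gives (P3).

**All violators lie in layer $r$.** First let $1\le k\le m$ with $k\ne r$. Let $\Pi$ be the support in layer $k$, so that $\Pi=P$ for $k<r$ and $\Pi=S$ for $k>r$. The vector $D_k-D_{k+1}$ is supported in $\Pi$, and $K(D_k-D_{k+1})$ equals $\delta\mathbf 1$ on $\Pi$. By (K1), for $h\notin\Pi$,

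$$
\hat v_{(h,k)}=\delta\bigl(K_{h\Pi}K_{\Pi\Pi}^{-1}\mathbf 1-1\bigr)<0. \tag{4.5}
$$

It remains to consider layers $0$ and $r$. If $r=0$, then

$$
\hat v_0\to v^t. \tag{4.6}
$$

If $r\ge1$, then (4.4) and (K2) give, for $h\notin P$,

$$
\hat v_{(h,0)}\to v^t_h-\kappa^t_ha<0,\qquad \hat v_{(h,r)}\to\kappa^t_ha,\qquad \hat v_{(j,r)}\to a. \tag{4.7}
$$

Outside the support, all limits in (4.6) and (4.7) are nonzero. There are finitely many pairs $(t,r)$, so one small $\delta$ gives all the indicated signs. This proves (P1) and shows that every violator lies in layer $r$. By (K2), the entering index has more than twice the value of any other, so the path is greedy.

**The path is $m$-spaced.** Suppose $\hat v_{(h,k)}\ge0$ at time $\tau=(m+1)t+r$, and $\hat v_{(h,k)}>0$ at a time $\tau'$ with $\tau<\tau'\le\tau+m$.

The two times differ modulo $m+1$, so their violators lie in different layers. Thus $(h,k)$ is not a violator at time $\tau$. By (P1) it belongs to $\hat S_{t,r}$, and so $h\in P_t$.

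Supports grow within a stage, and there are no violators at the final time. Therefore $\tau'$ lies in stage $t+1$, with $t+1<T$, and $h\notin S_{t+1}$. By (K3) and (K2), we have $h\notin P_{t+1}$, $\kappa^{t+1}_h<0$ and $v^{t+1}_h<0$. By (4.5)–(4.7), no copy of $h$ is a violator during stage $t+1$. This is a contradiction.

Hence (3.1) holds. It also implies the remaining inequality in (P2). ∎

### 4.3 Complexity for the Lasso

**Theorem 8.** *Let $m\ge1$ and $p\ge12(m+1)$. There are a nonsingular $X\in\mathbb R^{p\times p}$ with unit-norm columns, a vector $y$, and $\lambda>0$ with the following properties. The minimizer $\beta^*$ of (1.1) has exactly $m+1$ nonzero entries. All methods with memory $m$ generate the same iterates and take*

$$
T\ \ge\ (m+1)\,2^{\lfloor p/(6(m+1))\rfloor}
$$

*rounds. Moreover, for every $t<T$,*

$$
F(\beta^t)-F(\beta^*)>\tfrac12\bigl(F(0)-F(\beta^*)\bigr).
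$$

*Proof.* Let $L+1=\lfloor p/(6(m+1))\rfloor$. Lemmas 5–7 give a program in $3(m+1)(L+1)\le p/2$ variables with a greedy, $m$-spaced path of length $T\ge(m+1)2^{L+1}$. Its last set has size $m+1$. We modify the program in three ways.

First, add a small multiple of the identity to the matrix. By stability the path persists. The matrix is now positive definite, and any two diagonal entries have ratio less than $4$.

Second, scale the matrix to unit diagonal. Any two scaling factors have ratio less than $2$. By greediness, $j_t$ remains the unique largest entry of $v^t$.

Third, append *padding* variables until there are $p$ variables. Each contributes $\frac12\beta_h^2+\zeta\beta_h$ to the objective, where $\zeta>0$ is smaller than every nonzero $|v^t_i|$ of the existing variables. There are at least $p/2$ padding variables, and each has $v^t_h=-\zeta$ along the path.

Call the resulting program $(Q,c)$. Choose $\lambda>\max_{t,h}|v^t_h|$, and set

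$$
X=Q^{1/2},\qquad y=X^{-1}(c+\lambda\mathbf 1).
$$

The columns of $X$ have unit norm, and

$$
X^\top(y-X\beta^t)=\lambda\mathbf 1+v^t>0.
$$

So the Lasso violators at $\beta^t$ are the indices with $v^t_h>0$, and $j_t$ is the worst one. Outside $S_t$, the ranking by correlation lists the violators first and the padding variables next. Hence $C_t$ contains only violators and padding variables.

Suppose a method with memory $m$ has generated $\beta^0,\dots,\beta^t$, with $t<T$. Then $W_{t+1}\supseteq P_t\supseteq S_{t+1}$. By (2.2), each $h\in W_{t+1}$ is a padding variable or satisfies $v^u_h\ge0$ for some $t-m<u\le t$. In either case $v^{t+1}_h\le0$, using (3.1) in the second. By (2.1), $\beta(W_{t+1})=\beta^{t+1}$.

The method therefore follows the entire path, and $\beta^T=\beta^*$ by (P1). Finally, $F(\beta)=F(0)+f(\beta)$ for $\beta\ge0$, so the last claim is (P3). ∎

**Remark 9.** For $m=1$, the rule $W_{t+1}=S_t\cup V_t$ takes $2^{\Theta(p)}$ rounds in the worst case, already for solutions with two nonzero entries. For any $s\ge2$, consider the rule that keeps all supports and violators of the last $m$ rounds. On problems with $s$-sparse solutions it takes at most $s$ rounds if $m=s$, and it can take $2^{\Omega(p/s)}$ rounds if $m=s-1$. Without a sparsity assumption, its worst case is polynomial for $m=\Omega(p)$ and superpolynomial for $m=o(p/\log p)$.

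**Remark 10.** The theorem concerns exact subproblem solutions and features ranked by the current residual. It does not directly cover solvers that rank features by an auxiliary dual point. The design is also ill conditioned, as it must be. With unit-norm columns, a coordinate step on the worst violator, whose correlation is $\lambda+a$, decreases $F$ by $a^2/2$. Strong convexity bounds the optimality gap by $pa^2/(2\lambda_{\min}(X^\top X))$. Each round therefore multiplies the gap by at most $1-\lambda_{\min}(X^\top X)/p$.

## 5 Analysis of chunking and of active-set methods

For the hard-margin support vector machine [21], *chunking with memory $m$* is Algorithm 1 with examples in place of features. It starts from the classifier trained on an initial chunk. The set $S_t$ consists of the support vectors, and $V_t$ consists of the examples with margin less than $1$. Examples are ranked by increasing margin.

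**Corollary 11.** *For $m$ and $p$ as in Theorem 8, there is a separable sample of $p+2$ points in $\mathbb R^p$ whose maximum-margin classifier has $m+3$ support vectors. From a suitable initial chunk of two points, every chunking method with memory $m$, using $\lfloor p/2\rfloor$ ranked candidates, takes at least $(m+1)2^{\lfloor p/(6(m+1))\rfloor}$ rounds.*

*Proof.* Take $X$ and $c$ from the proof of Theorem 8, and put $\bar y=X^{-1}c$. For $\Lambda>\max_t\|\beta^t\|_1$, define

$$
q_0=-\bar y,\qquad q_h=\Lambda X_h-\bar y\quad(1\le h\le p). \tag{5.1}
$$

Label these points $+1$, and add the origin with label $-1$. The initial chunk consists of the origin and $q_0$.

The vector $w^t=X\beta^t-\bar y$ is a convex combination, with positive weights, of $q_0$ and the $q_h$ with $h\in S_t$. It is nonzero because $X^\top w^t=-v^t\ne0$. We have $\langle w^t,q_h-q_0\rangle=-\Lambda v^t_h$, which vanishes on $S_t$. Hence

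$$
\langle w^t,q_0\rangle=\|w^t\|^2,\qquad \langle w^t,q_h\rangle=\|w^t\|^2-\Lambda v^t_h. \tag{5.2}
$$

Consider the classifier $q\mapsto2\langle w^t,q\rangle/\|w^t\|^2-1$. It has margin $1$ on the origin and on $q_0$, and margin $1-2\Lambda v^t_h/\|w^t\|^2$ on $q_h$. The convex combination above supplies positive dual multipliers, which are balanced by the multiplier of the origin.

This classifier is therefore optimal on every chunk that contains the origin, $q_0$ and $\{q_h:h\in S_t\}$, and contains no $q_h$ with $v^t_h>0$. The induction in the proof of Theorem 8 now applies unchanged. ∎

The Lawson–Hanson method for nonnegative least squares need not solve the restricted problem exactly. We use only the following property of it [12]. A major iteration starts at a positive set $S$ and inserts the index $j$ with largest $v_j>0$. If $S\cup\{j\}$ is positive, it becomes the next set. Otherwise, the iteration ends at a positive subset of $S\cup\{j\}$ with strictly smaller objective.

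Wolfe's method [23] has the same property, with *corrals* in place of positive sets. A corral is an affinely independent set of points whose affine minimum-norm point lies in the relative interior of their convex hull. The method starts at the input point of smallest norm. At the current point $w$, the linopt rule inserts a point $q$ minimizing $\langle w,q\rangle$.

**Corollary 12.** *For every $L\ge1$, the Lawson–Hanson method and Wolfe's method with the linopt rule each take at least $2^{L+1}$ major iterations on some instance in dimension $3L+3$.*

*Proof.* Take the scaled program of Lemma 6 and add a small multiple of the identity to $Q$. The greedy path persists. So does Lemma 5(c), since the perturbation only increases $f$ and changes each $f(\beta^t)$ arbitrarily little. With $X=Q^{1/2}$ and $\bar y=X^{-1}c$, the program is equivalent to minimizing $\|X\beta-\bar y\|^2$ over $\beta\ge0$.

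Suppose the Lawson–Hanson method is at $S_t$, with $t<T-1$. It inserts $j_t$. If $S_{t+1}=P_t$, it moves to this set. Otherwise, Lemma 5(c) leaves only $S_{t+1}$ and $P_t$ as possible successors. The set $P_t$ is not positive, since the unique nonnegative minimizer supported in it is $\beta^{t+1}$. So the method moves to $S_{t+1}$ in both cases. It performs at least $T-1\ge2^{L+1}$ major iterations.

For Wolfe's method, form the points (5.1) from these $X$ and $\bar y$. They are affinely independent. For large $\Lambda$, every convex combination that omits $q_0$ has norm greater than $\|q_0\|$. The method therefore starts at $q_0$ and never removes it. Also for large $\Lambda$, the corrals containing $q_0$ correspond exactly to the positive sets. By (5.2), the linopt rule inserts $q_{j_t}$, and the same argument applies. ∎

## 6 Conclusion

Pruning can raise the number of rounds of a working-set method from at most $p$ to exponential in $p$. Adding more violators per round does not prevent this, and neither does any fixed delay before pruning. When all violators are added, a delay equal to the sparsity of the solution does prevent it, and one round less does not. Remark 3 gives a pruning schedule that achieves a linear bound without knowing the sparsity.

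For growing memory $m$, a factor of order $\log(m+1)$ remains between the exponents of our two bounds. We also leave open the behavior of these methods under random perturbations of the design.
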